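# Inference from two observations in high-dimensional factor copulas with known relative residual scales

Claude

*Autonomous unpublished manuscript*

**Abstract:** Verhoijsen and Krupskiy combined Gaussian factors with residuals that follow a one-factor copula. They recovered the copula factor for at most three Gaussian factors with sufficiently varied loadings, letting the sample size $n$ tend to infinity before the dimension $d$. We study how far these requirements can be reduced. We assume that the residual scales are bounded away from zero, and we impose an analyticity and identifiability condition on the linking copula. The condition holds for the Clayton, Gumbel, Frank and Student $t$ families with positive dependence, and it excludes the Gaussian copula. If the margins and the ratios of the residual scales are known, then two observations suffice to estimate the copula factor and the copula parameter consistently as $d\to\infty$, uniformly over the number of Gaussian factors and their unknown loadings. The rate is $d^{-1/2}$ on compact sets that avoid a closed null set of factor and parameter values. We prove three lower bounds for the copula factor: the rate cannot be improved; for one admissible linking copula, a single observation does not give uniform consistency; and no fixed sample size gives this rate if the scales are unknown and may lie below $2^{-1/2}$. With unknown scales and margins, the rate $n^{-1/2}+d^{-1/2}$ is attainable on the same sets.

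**Keywords:** factor copulas, high-dimensional inference, latent variables, minimax lower bounds, zeros of entire functions

**MSC 2020:** Primary 62H05, 62H25, secondary 62C20

## 1 Introduction

Factor copula models explain the dependence among $d$ observed variables by a few latent variables, to which they are tied by bivariate linking copulas [9]. Their likelihood involves an integral over the latent variables. When $d$ is large, the integral can be avoided by replacing each latent variable with a proxy computed from the cross-section. Krupskii and Joe [10] introduced averages for this purpose, Fan and Joe [5] studied conditional expectations, and Ghanbari et al. [8] used proxies to estimate the linking copulas nonparametrically.

Verhoijsen and Krupskiy [13] added $p$ Gaussian factors to a one-factor copula on the normal scale. An average then mixes the copula factor $V$ with the Gaussian factors. They therefore estimate the loadings, subtract estimates of the Gaussian factors, and average the residuals. Their proof that this proxy converges to a monotone function of $V$ has three requirements: $p\le3$; the centred vectors of standardised loadings are linearly independent; and $n$ tends to infinity before $d$, so that the loadings become known. Factor analysis with fixed $n$ is also possible, but it works with fewer factors than observations [6].

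This article shows that the Gaussian factors need not be estimated at all. Suppose that the linking copulas satisfy Condition 3.1 below, the margins are known, and the residual scales are bounded below and have known ratios. The last assumption holds, for instance, if the scales are all equal. Then $V$ and the copula parameter can be estimated consistently from **two observations**, with error $O_P(d^{-1/2})$ outside a null set of their values. The number of Gaussian factors is arbitrary and unknown, so the Gaussian part may have full rank. Nothing further is assumed about the loadings. If the scales and margins are also unknown, the error is $O_P(n^{-1/2}+d^{-1/2})$, with no relation imposed between $n$, $d$ and $p$.

Three lower bounds for $V$ mark the limits of this improvement.

- The rate $d^{-1/2}$ cannot be beaten with any sample size, even if all parameters are known.
- Two observations cannot in general be replaced by one. We give an admissible linking copula whose factor is interchangeable with a Gaussian factor.
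- Knowledge of the relative scales cannot be dropped. Suppose they are unknown and the scales range over an arbitrarily short interval below $2^{-1/2}$. Then no fixed sample size gives the rate $d^{-1/2}$, for any admissible linking copula.

The estimator uses the common complex zeros of two empirical moment generating functions. The closest earlier idea is due to Gassiat, Le Corff and Lehéricy [7], who identify a multivariate signal observed with unknown noise that has independent components. They assume that the signal has tails lighter than Gaussian and that its characteristic function does not vanish identically when one complex argument is fixed. Their rates, for the signal density, are logarithmic. Here the Gaussian part plays the role of the signal. We prove that it has a non-vanishing property of this kind automatically, uniformly over all loadings. That proof is related to the determination of a measure by one random projection [4]. Extracting a common divisor from two channels is known in blind deconvolution [11], and our last lower bound is a zero-information argument in the spirit of Chamberlain [2].

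Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. Appendix A checks the assumptions for specific copulas, and Appendix B contains the proofs.

## 2 Model outline and inference

Section 2.1 recalls the model of [13] and introduces the transform on which the method rests. Section 2.2 constructs the estimator.

### 2.1 Model outline

We observe $n$ independent vectors of dimension $d$, with entries

$$X_{ij}=\lambda_j^\top Z_i+\gamma_j\epsilon_{ij},\qquad \gamma_j=(1-\|\lambda_j\|^2)^{1/2}.\tag{2.1}$$

The factor $Z_i\sim N(0,I_p)$ is independent of $(V_i,\epsilon_{i1},\ldots,\epsilon_{id})$, and $V_i\sim U(0,1)$. Given $V_i=v$, the residuals are independent with density $c_\theta(\Phi(x),v)\phi(x)$. Here $c_\theta$ is the density of the linking copula, and $\Phi$ and $\phi$ are the standard normal cdf and density. Thus $\epsilon_{ij}$ and $X_{ij}$ are standard normal.

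The parameter set $\Theta$ is an open subset of a Euclidean space, or a single point if the linking copula is known. Put $\Xi=\Theta\times(0,1)$. Fix $\gamma_0\in(0,1)$, and let $\mathcal L_d$ be the set of all matrices $\Lambda$ with rows $\lambda_1^\top,\ldots,\lambda_d^\top$ and any number of columns such that $\min_j\gamma_j\ge\gamma_0$.

We estimate $\theta$ and the realised value $v$ of $V_1$. Accordingly, $P_{\Lambda,\theta,v}$ denotes probability conditional on $V_1=v$.

Write $\sigma=\gamma_1$, and call $g_j=\gamma_j/\gamma_1\in[\gamma_0,1/\gamma_0]$ the *relative scales*. For $t\in\mathbb C$ and $\xi=(\theta,v,\sigma)$, define

$$H_{\theta,v}(t)=E\big[e^{t\epsilon_{11}-t^2/2}\mid V_1=v\big]=\int c_\theta(\Phi(x),v)\,\phi(x-t)\,dx,\qquad H_\xi(t)=H_{\theta,v}(\sigma t).\tag{2.2}$$

Let $\mathcal N_\xi$ be the counting measure of the zeros of $H_\xi$, with multiplicities.

**Example 2.1.** Fix $\rho\in(0,1)$. Let the linking copula be the equal mixture of the independence copula and the Gaussian copula with correlation $\rho$. With $y=\Phi^{-1}(v)$,

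$$H_v(t)=\tfrac12\big\{1+\exp(\rho yt-\rho^2t^2/2)\big\}.$$

The zeros solve $(\rho t-y)^2=y^2+2\pi\mathrm i(2k+1)$ for $k\in\mathbb Z$, so they move with $v$. The transform of the Gaussian copula alone has no zeros.

### 2.2 Inference

Suppose first that the $g_j$ are known. From the first two observations, form

$$e_{ij}(t)=\exp\Big(\frac{tX_{ij}}{g_j}-\frac{t^2}{2g_j^2}\Big),\qquad T_s(t)=\frac1d\sum_{j=1}^de_{1j}(t)\,e_{2j}(s),\quad s\in\{0,1\}.$$

Put $a_j=\lambda_j/g_j$ and $\mathcal E(t,a,z)=\exp(t\,a^\top z-t^2\|a\|^2/2)$. Since $g_j^{-2}=\|a_j\|^2+\sigma^2$, we have

$$e_{ij}(t)=\mathcal E(t,a_j,Z_i)\exp(\sigma t\epsilon_{ij}-\sigma^2t^2/2).$$

Hence, with $M=H_{\theta,V_2}(\sigma)>0$,

$$E[T_s(t)\mid Z_1,Z_2,V_1=v,V_2]=M^sH_\xi(t)W_s(t),\tag{2.3}$$

where

$$W_s(t)=\frac1d\sum_{j=1}^d\mathcal E(t,a_j,Z_1)\,\mathcal E(s,a_j,Z_2).$$

Both conditional expectations vanish at the zeros of $H_\xi$. The unknown functions $W_0$ and $W_1$ contribute further zeros, but we shall prove that they do not share any. This suggests the following procedure. It uses a compact set $\mathcal K\subset\Xi$ and an accuracy level $r$, which for now is $d^{-1/2}$. Minimisers are chosen measurably.

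*Step 1: common zeros.* Let $\widehat{\mathcal N}$ count the zeros $t$ of $T_0$ at which $|T_1(t)|\le r^{1/2}$, with their multiplicities as zeros of $T_0$.

*Step 2: pilot estimator.* Fix a metric for vague convergence of locally finite measures on $\mathbb C$. Let $\tilde\xi$ minimise the distance between $\widehat{\mathcal N}$ and $\mathcal N_\xi$ over $\xi\in\mathcal K\times[\gamma_0,1]$.

*Step 3: refinement.* Suppose that $H_\xi$ has no zero on $|t|=R$ and has $N$ zeros inside this circle. Define their power sums by

$$S_R(\xi)=\Big(\frac1{2\pi\mathrm i}\oint_{|t|=R}t^k\,\frac{H_\xi'(t)}{H_\xi(t)}\,dt\Big)_{k=1}^N\in\mathbb R^N.$$

By Newton's identities, these sums determine the $N$ zeros. Under Condition 3.1, $N$ is locally constant and $S_R$ is real analytic in $\xi$. Call $\xi$ *regular* if the Jacobian of $S_R$ at $\xi$ has full column rank for some such $R$.

Every regular point is the centre of a closed ball on which one map $S_R$ is defined and satisfies

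$$\|\xi'-\xi''\|\le C\,\|S_R(\xi')-S_R(\xi'')\|\tag{2.4}$$

for a constant $C$. If all points of $\mathcal K\times[\gamma_0,1]$ are regular, fix finitely many such balls whose concentric balls of half the radius cover this set. Select the first ball whose half-radius ball contains $\tilde\xi$. Over the full selected ball, let $\hat\xi=(\hat\theta,\hat v,\hat\sigma)$ minimise $\|S_R(\xi)-\hat S_R\|$. Here $\hat S_R$ consists of the first $N$ power sums of the points of $\widehat{\mathcal N}$ in $|t|<R$.

## 3 Theoretical results

The proofs of all results in this section are in Appendix B. We use the following assumptions on the linking copulas.

**Condition 3.1.**

(i) Every point of $\Xi$ has a complex neighbourhood to which all the functions $(\theta,v)\mapsto c_\theta(u,v)$, $0<u<1$, extend holomorphically, with a common bound.

(ii) If $H_{\theta',v'}(\tau t)=e^{\beta_1t+\beta_2t^2}H_{\theta,v}(t)$ for all real $t$, where $\tau>0$ and $\beta_1,\beta_2\in\mathbb R$, then $\tau=1$ and $(\theta',v')=(\theta,v)$.

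Part (i) is local in $v$, so it allows tail dependence. Part (ii) says that the cumulants of order at least three of $\sigma\epsilon_{11}$, given $V_1=v$, determine $\xi$. Appendix A verifies both parts for the Clayton, Gumbel, Frank and Student $t$ families, their reflections, and Example 2.1.

Part (ii) cannot simply be omitted. With a Gaussian linking copula, $p=1$ and equal loadings, the conditional law of an observation depends on its two factors only through one linear combination of $Z_i$ and $\Phi^{-1}(V_i)$.

The first lemma is the reason why the loadings need no further restriction. Spaces of entire functions carry the topology of locally uniform convergence.

**Lemma 3.2.** (The Gaussian part creates no common zeros) *Take any sequence of matrices $\Lambda_m\in\mathcal L_{d_m}$. Along a subsequence, the corresponding pairs $(W_0,W_1)$ converge in distribution to a pair $(W_0^*,W_1^*)$ of random entire functions such that:*

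*(i) $P\{W_0^*(t)=0\}=0$ for every fixed $t\in\mathbb C$;*

*(ii) almost surely, $W_0^*$ and $W_1^*$ have no common zero.*

The next lemma shows that Step 3 is available almost everywhere.

**Lemma 3.3.** (Regular points) *Under Condition 3.1, the set of regular points is $\Xi_0\times(0,\infty)$, where $\Xi_0$ is open and $\Xi\setminus\Xi_0$ has Lebesgue measure zero.*

We say that an error $e$ is $O_P(b)$ *uniformly on* $\mathcal K$ if

$$\lim_{K\to\infty}\ \limsup_{r\to0}\ \sup_{(\theta,v)\in\mathcal K}\ \sup_{\Lambda\in\mathcal L_d}P_{\Lambda,\theta,v}(\|e\|>Kb)=0.$$

Uniform consistency is defined with the same suprema. Both notions therefore include uniformity in $p$.

**Theorem 3.4.** (Two observations suffice) *Assume Condition 3.1. Let $n=2$ and $r=d^{-1/2}$, and suppose that the relative scales are known.*

*(i) For every compact $\mathcal K\subset\Xi$, the pilot $\tilde\xi$ is uniformly consistent on $\mathcal K$.*

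*(ii) For every compact $\mathcal K\subset\Xi_0$, we have $\hat\xi-\xi=O_P(r)$ uniformly on $\mathcal K$.*

If the loadings are known, as in Theorem 3.5 of [13], the Gaussian factors can be recovered afterwards.

**Corollary 3.5.** (Gaussian factors) *In Theorem 3.4(ii), suppose also that $\Lambda$ is known. Then there is an estimator $\hat Z$ with $\Lambda(\hat Z-Z_1)=O_P(p^{1/2})$ uniformly on $\mathcal K$.*

For one factor with a common nonzero loading, this gives $\hat Z-Z_1=O_P(d^{-1/2})$. That case is excluded by Condition 3.1(iii) of [13].

With a growing sample, neither the scales nor the margins need to be known, and the order of the limits is irrelevant.

**Theorem 3.6.** (Unknown scales and margins) *Assume Condition 3.1. Suppose that $\Lambda\in\mathcal L_d$ is entirely unknown and that only the ranks of $X_{1j},\ldots,X_{nj}$ are observed for each $j$. Then there are estimators satisfying both conclusions of Theorem 3.4 with $r=n^{-1/2}+d^{-1/2}$.*

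We turn to the lower bounds. In all three, the estimator may use the true linking copula and the exact values $X_{ij}$. The first shows that additional observations cannot improve the rate for $v$.

**Theorem 3.7.** (Optimality of the rate) *Assume Condition 3.1(i), and fix $(\theta,v)\in\Xi$. There is $k>0$ such that, for all large $d$, every $n$, every $\Lambda\in\mathcal L_d$ and every estimator $\hat v$, which may depend on $\Lambda$,*

$$\max_{v'\in\{v,\,v+2k/\sqrt d\}}P_{\Lambda,\theta,v'}\big(|\hat v-v'|\ge k/\sqrt d\big)\ge\tfrac14.$$

The second shows that Theorem 3.4 is false for $n=1$.

**Theorem 3.8.** (One observation does not suffice) *Take the linking copula of Example 2.1, with $\gamma_0^2(1+\rho^2)\le1$, and let $n=1$. For every $d$, every interval $J\subset(0,1)$ and every estimator $\hat v$,*

$$\sup_{v\in J}\ \sup_{\Lambda:\ \gamma_1=\cdots=\gamma_d=\gamma_0}P_{\Lambda,v}\big(|\hat v-v|\ge|J|/6\big)\ge|J|/6.$$

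The third shows that approximate knowledge of the scales is not enough at any fixed sample size. Let $\mathcal L_d(\delta)$ consist of the matrices with all $\gamma_j\in[\gamma_0,\gamma_0+\delta]$.

**Theorem 3.9.** (Unknown scales rule out the rate $d^{-1/2}$ for fixed $n$) *Assume Condition 3.1(i) and $\gamma_0<2^{-1/2}$. For every $n$, every $(\theta,v)\in\Xi$ and all $\delta,K>0$,*

$$\liminf_{d\to\infty}\ \inf_{\hat v}\ \max_{v'\in\{v,\,v+2K/\sqrt d\}}\ \sup_{\Lambda\in\mathcal L_d(\delta)}P_{\Lambda,\theta,v'}\big(|\hat v-v'|\ge K/\sqrt d\big)\ge\tfrac12.$$

## 4 Discussion

Under Condition 3.1, and with residual scales bounded below, neither the number of Gaussian factors nor the geometry of their loadings obstructs recovery of the copula factor. With known margins and relative scales, two is the smallest sample size that works for all admissible linking copulas, and it already gives the optimal rate on $\Xi_0$.

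These results concern what is statistically possible. Our constants come from compactness arguments, and the summands of $T_s(t)$ can have variance exponential in $|t|^2$. We make no claim about performance in moderate dimensions. The proxies of [13] are simpler to compute and can also handle Gaussian linking copulas.

Three questions remain open. We have not shown that $\Xi_0=\Xi$ for the standard families. We do not know whether one observation suffices for a particular family such as the Clayton copulas. Finally, with unknown scales as in Theorem 3.9, the rate $d^{-1/2}$ requires $n\to\infty$ and is attained when $n\ge d$, but the exact growth needed is not determined.

## Appendix

### A Validity of Condition 3.1

We consider the following densities.

*Clayton*, with $\theta>0$:

$$c=(1+\theta)\,v^{-\theta-1}u^\theta\{1+u^\theta(v^{-\theta}-1)\}^{-2-1/\theta}.$$

*Gumbel*, with $\theta>1$, $x=-\log u$, $y=-\log v$ and $A=(x^\theta+y^\theta)^{1/\theta}$:

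$$c=e^{x+y-A}(xy)^{\theta-1}A^{1-2\theta}(A+\theta-1).$$

*Student $t$*, with fixed degrees of freedom $\nu$ and correlation $\theta\in(0,1)$. Here $x$ and $y$ are the $t_\nu$ quantiles of $u$ and $v$, and $k(\theta,y)$ is positive and analytic:

$$c=k(\theta,y)\,(\nu+x^2)^{-1/2}\Big\{\frac{(x-\theta y)^2+(1-\theta^2)(\nu+y^2)}{\nu+x^2}\Big\}^{-(\nu+2)/2}.$$

*Frank*, with $\theta>0$:

$$c=\theta(1-e^{-\theta})e^{-\theta v}\big\{(e^{-\theta v}-e^{-\theta})e^{\theta u/2}+(1-e^{-\theta v})e^{-\theta u/2}\big\}^{-2}.$$

Reflection replaces $H_{\theta,v}(t)$ by $H_{\theta,1-v}(-t)$ and preserves both parts of the condition.

**Part (i).** Let $(\theta,v)$ be complex and close to a real point $(\theta_0,v_0)$. Then $u^\theta$ is close to $u^{\theta_0}$ uniformly in $0<u\le1$. Each expression in braces above therefore stays in a compact subset of the right half-plane, uniformly in $u$. This settles the Clayton, Student and Frank cases.

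For the Gumbel copula, the same observation applies to $x^\theta+y^\theta$ when $x<1$. For $x\ge1$, write $A=x(1+y^\theta x^{-\theta})^{1/\theta}$. Both $A-x$ and $c$ are then $O(x^{1-\operatorname{Re}\theta})$.

In Example 2.1, with $x=\Phi^{-1}(u)$ and $y=\Phi^{-1}(v)$, the Gaussian component is a constant times $\exp\{y^2/2-(y-\rho x)^2/(2-2\rho^2)\}$. This is bounded over real $x$ and complex $y$ in a compact set.

**Part (ii).** Suppose that $c(\cdot,v)$ is bounded and that, for some $L,\alpha,\eta>0$,

$$c(u,v)=L(1-u)^\alpha\{1+O((1-u)^\eta)\}\qquad(u\to1).\tag{A.1}$$

Mills' ratio gives $c(\Phi(x),v)=L'x^{-\alpha}e^{-\alpha x^2/2}\{1-\alpha x^{-2}+O(x^{-4})\}$ as $x\to\infty$. Insert this in (2.2) and let $t\to\infty$. The range $x\le1$ contributes only $O(e^{-(t-1)^2/2})$.

On the remaining range, $e^{-\alpha x^2/2}\phi(x-t)$ is a constant times $e^{-\alpha t^2/(2+2\alpha)}$ times the normal density with mean $\mu=t/(1+\alpha)$ and variance $1/(1+\alpha)$. By Taylor expansion about $\mu$, the integral of $x^{-\alpha}\{1-\alpha x^{-2}+O(x^{-4})\}$ against that density is $\mu^{-\alpha}\{1-\alpha/(2\mu^2)+o(\mu^{-2})\}$. Thus

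$$\log H_{\theta,v}(t)=-\frac{\alpha t^2}{2(1+\alpha)}-\alpha\log t+\text{const}-\frac{\alpha(1+\alpha)^2}{2t^2}+o(t^{-2}).$$

Compare these expansions on the two sides of the identity in Condition 3.1(ii). The coefficient of $\log t$ gives $\alpha'=\alpha$. The coefficient of $t^{-2}$ then gives $\tau=1$, and hence $\beta_1=\beta_2=0$. So the two conditional densities coincide. This argument applies to three families.

- For the Clayton copula, (A.1) holds after reflection, with $\alpha=\theta$ and $L=(1+\theta)v^{-\theta-1}$. These determine $(\theta,v)$.
- For the Gumbel copula, $\alpha=\theta-1$ and $L=y^{1-\theta}+(\theta-1)y^{-\theta}$, which is strictly decreasing in $y$.
- For the Student copula, $\alpha=1/\nu$. The conditional density determines $b=\theta y$ and $(1-\theta^2)(\nu+b^2/\theta^2)$. The latter is strictly decreasing in $\theta$ for fixed $b$.

For the Frank copula, $H_{\theta,v}(t)$ tends to $c(1,v)>0$ as $t\to\infty$ and to $c(0,v)>0$ as $t\to-\infty$. Hence $\beta_1=\beta_2=0$, and both limits agree for the two parameter values. Their product is $(\theta/2)^2/\sinh^2(\theta/2)$ and their ratio is $e^{\theta(2v-1)}$, so $(\theta',v')=(\theta,v)$. Finally, $H_{\theta,v}(\tau t)=H_{\theta,v}(t)$ forces $\tau=1$, because $H_{\theta,v}$ is entire and not constant.

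In Example 2.1 both limits equal $1/2$, so $\beta_1=\beta_2=0$. Comparing exponents gives $\tau=1$ and $v'=v$.

### B Proofs

Throughout, $C$ denotes a constant that may change from line to line.

Under Condition 3.1(i), formula (2.2) shows that $H_\xi(t)$ is jointly holomorphic on $U\times\mathbb C$, where $U$ is a complex neighbourhood of any given $\xi$. Since $|\phi(x-t)|=\phi(x-\operatorname{Re}t)e^{(\operatorname{Im}t)^2/2}$, the entire function $H_\xi$ has order at most two. By Hadamard's theorem, two such transforms with the same zeros differ by a factor $e^{\beta_1t+\beta_2t^2}$. The coefficients are real because the transforms are positive on $\mathbb R$. Condition 3.1(ii) and Hurwitz's theorem therefore give:

$$\xi\mapsto\mathcal N_\xi\ \text{ is injective and vaguely continuous on }\Xi\times(0,\infty).\tag{B.1}$$

**Proof of Lemma 3.2.**

*Construction of the limit.* Put $B=1/\gamma_0$ and $\mathbb B=\{a\in\mathbb R^{\mathbb N}:\sum_ka_k^2\le B^2\}$. In this proof, subscripts on $a$, $b$ and $z$ denote coordinates. The set $\mathbb B$ is compact and metrisable in the product topology. Extend $Z_1$ and $Z_2$ to infinite sequences of independent standard normal variables. Interpret $a^\top z$ as the series $\sum_ka_kz_k$, or as zero if the series diverges.

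Given a probability measure $\pi$ on $\mathbb B$, call $z$ *good* if this series converges for $\pi$-almost every $a$ and $\int e^{R|a^\top z|}\pi(da)<\infty$ for every $R$. By Fubini's theorem, $Z_1$ and $Z_2$ are almost surely good. Hence

$$W_s^\pi(t)=\int\mathcal E(t,a,Z_1)\,\mathcal E(s,a,Z_2)\,\pi(da)$$

is almost surely entire.

For the $m$th loading matrix, $W_s=W_s^{\pi_m}$, where $\pi_m$ is the empirical distribution of the vectors $\lambda_j/g_j$, padded with zeros. Rotating the factors does not change the law of $(W_0,W_1)$. We may thus assume that the second moment matrix of $\pi_m$ is diagonal, with nonincreasing entries. Pass to a subsequence with $\pi_m\to\pi^*$ weakly. The limit has the same property.

Let $\pi$ be any of these measures, with diagonal entries $\mu_1\ge\mu_2\ge\cdots$. Since $\sum_l\mu_l\le B^2$ and $\mu_l\le B^2/l$,

$$\iint\Big(\sum_{l>k}a_lb_l\Big)^2\pi(da)\,\pi(db)=\sum_{l>k}\mu_l^2\le B^4/k.$$

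Define $W_s^{\pi,k}$ by keeping only the first $k$ coordinates of $a$ in the integrand. It is the conditional expectation of $W_s^\pi$ given the first $k$ coordinates of $Z_1$ and $Z_2$. Also,

$$E\big[\mathcal E(t,a,Z_1)\overline{\mathcal E(t,b,Z_1)}\big]=e^{|t|^2a^\top b}.$$

With $w=|t|^2+s^2$, the mean value theorem and the Cauchy–Schwarz inequality give

$$E|W_s^\pi(t)-W_s^{\pi,k}(t)|^2=\iint\big(e^{w\,a^\top b}-e^{w\sum_{l\le k}a_lb_l}\big)\pi(da)\,\pi(db)\le we^{wB^2}B^2k^{-1/2}.$$

By Cauchy's formula on a larger circle, the supremum of this difference over any fixed disc tends to zero in $L^2$ as $k\to\infty$, uniformly over the measures considered.

For fixed $k$, $Z_1$ and $Z_2$, the truncated integrand is continuous in $a$ and locally bounded in $t$. Thus $W_s^{\pi_m,k}\to W_s^{\pi^*,k}$ pointwise, and locally uniformly by Vitali's theorem. It follows that $W_s^{\pi_m}\to W_s^*:=W_s^{\pi^*}$ locally uniformly in probability.

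*A zero–one law.* Fix $t\in\mathbb C$ and a complex function $f\in L^2(\pi^*)$. For good $z$, put

$$F(z)=\int f(a)\,\mathcal E(t,a,z)\,\pi^*(da).$$

Changing the first $k$ coordinates of $z$ preserves goodness, and $F$ is real analytic in those coordinates. As a function of them, it is therefore either identically zero or nonzero almost everywhere.

For a standard normal sequence $Z$, the event $\{F(Z)=0\}$ consequently agrees almost surely with an event determined by the coordinates after the $k$th. It is independent of the first $k$ coordinates for every $k$, so its probability is zero or one.

*Conclusion.* Taking $f=1$ proves (i), because $EW_0^*(t)=1$.

For (ii), condition on a good $Z_1$. The function $W_0^*$ is then fixed, and it has at most countably many zeros since $W_0^*(0)=1$. Let $t_0$ be one of them. Then $W_1^*(t_0)=F(Z_2)$, with $t=1$ and $f(a)=\mathcal E(t_0,a,Z_1)$. If $F(Z_2)=0$ almost surely, then for every finitely supported $b$,

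$$0=E[F(Z_2)\,\mathcal E(1,b,Z_2)\mid Z_1]=\int f(a)\,e^{a^\top b}\,\pi^*(da).$$

By the Stone–Weierstrass theorem, these exponentials span a dense subspace of the continuous functions on $\mathbb B$. Hence $f=0$ almost everywhere, which is impossible because $f$ never vanishes. The zero–one law gives $W_1^*(t_0)\ne0$ almost surely. A countable union over $t_0$, followed by integration over $Z_1$, proves (ii). □

**Proof of Lemma 3.3.** Regularity is an open property. It does not depend on $\sigma$, because multiplying $\sigma$ by a constant divides all zeros by that constant. It remains to show that almost every point is regular.

Consider the countably many pairs $(U,R)$ in which $U\subset\Xi\times(0,\infty)$ is an open ball with rational centre and radius, $R>0$ is rational, and no $H_\xi$ with $\xi\in U$ vanishes on $|t|=R$. Define

$$A(U,R)=\{\xi\in U:\ \mathcal N_\xi\le\mathcal N_{\xi'}\text{ for all }\xi'\in U\text{ with }S_R(\xi')=S_R(\xi)\}.$$

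This set is Borel. Indeed, the pairs $(\xi,\xi')\in U^2$ violating its defining property form a locally closed set, by (B.1), and the projection of that set is $\sigma$-compact. Moreover, $S_R$ is injective on $A(U,R)$: two points with the same image have the same zero measure, and (B.1) applies.

We claim that these sets cover $\Xi\times(0,\infty)$. We use the following theorem [3, Section 5.7]: on a compact subset of a complex domain, the common zero set of any family of holomorphic functions on the domain is the common zero set of a finite subfamily.

For fixed $\xi$, the relation $\mathcal N_\xi\le\mathcal N_{\xi'}$ means that $H_{\xi'}^{(k)}(t)=0$ for every zero $t$ of $H_\xi$ and every $k$ below its multiplicity. These equations are holomorphic in $\xi'$ on one common neighbourhood of $\xi$. On a smaller neighbourhood, finitely many of them imply the rest. Choose a rational $R$ exceeding the moduli of the zeros involved, with no zero of $H_\xi$ on $|t|=R$. Since $S_R$ determines the zeros inside this circle, $\xi\in A(U,R)$ for a sufficiently small $U$. This proves the claim.

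Now fix $(U,R)$. By analyticity, the Jacobian of $S_R$ attains its maximal rank on $U$ outside a relatively closed null set. If this rank is full, almost every point of $U$ is regular. Otherwise, near each point of maximal rank, the constant rank theorem provides coordinates in which $S_R$ does not depend on the last coordinate. Each line in that direction meets $A(U,R)$ at most once, so $A(U,R)$ is null by Fubini's theorem. In either case the irregular points of $A(U,R)$ form a null set. □

The next lemma is used for both upper bounds.

**Lemma B.1.** *Assume Condition 3.1. Apply the procedure of Section 2.2 to random entire functions $T_0,T_1$ with $T_0(0)=1$. Suppose that, for every $R$ and $s\in\{0,1\}$,*

$$\sup_{|t|\le R}|T_s(t)-M^sH_\xi(t)W_s(t)|=O_P(r)\quad\text{uniformly on }\mathcal K.\tag{B.2}$$

*Then $\tilde\xi$ is uniformly consistent on $\mathcal K$. If $\mathcal K\subset\Xi_0$, then $\hat\xi-\xi=O_P(r)$ uniformly on $\mathcal K$.*

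**Proof.** If a conclusion failed, it would fail along a sequence of models with $r_m\to0$, and along all its subsequences. We may assume that the true parameters satisfy $\xi_m\to\xi_*$.

We have $EM=1$, and Jensen's inequality gives $EM^{-1}\le e^{\sigma^2}\le e$. Thus $M$ is tight in $(0,\infty)$. By (B.2) and Montel's theorem, the functions $(T_s-M^sH_{\xi_m}W_s)/r_m$ are tight as well.

Apply Lemma 3.2, pass to a further subsequence, and use Skorokhod's representation. We may then assume that, almost surely and locally uniformly,

$$W_s\to W_s^*,\qquad M\to M_*>0,\qquad T_s=M^sH_{\xi_m}W_s+O(r_m).$$

The zeros of $H_{\xi_*}$ are deterministic and countable. By Lemma 3.2, almost surely $W_0^*$ shares no zero with either $H_{\xi_*}$ or $W_1^*$. Fix an outcome with all these properties.

Let $R$ be such that $H_{\xi_*}$ has no zero on $|t|=R$. Surround its distinct zeros inside this circle by arbitrarily small disjoint closed discs on which $W_0^*\ne0$. On the rest of $\{|t|\le R\}$, the sum $|T_0|+|T_1|$ converges uniformly to

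$$|H_{\xi_*}|\,\big(|W_0^*|+M_*|W_1^*|\big),$$

which is bounded away from zero there. For large $m$, that region contains no point of $\widehat{\mathcal N}$.

On a neighbourhood of each small disc, $T_0/W_0=H_{\xi_m}+O(r_m)$. At a zero of $T_0$ in the disc we therefore have $H_{\xi_m}=O(r_m)$, and hence $T_1=O(r_m)$. Step 1 retains every such zero for large $m$.

By Cauchy's estimates, the logarithmic derivatives of $T_0/W_0$ and $H_{\xi_m}$ differ by $O(r_m)$ on the boundary of the disc. The argument principle shows that the two functions eventually have the same number of zeros there, and that each power sum of their zeros differs by $O(r_m)$. Consequently,

$$\widehat{\mathcal N}\to\mathcal N_{\xi_*}\ \text{ vaguely},\qquad \hat S_R-S_R(\xi_m)=O(r_m).$$

The definition of the pilot now gives $\mathcal N_{\tilde\xi}\to\mathcal N_{\xi_*}$. By (B.1) and compactness, $\tilde\xi\to\xi_*$.

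If $\mathcal K\subset\Xi_0$, the ball selected in Step 3 eventually contains both $\xi_*$ and $\xi_m$. There are only finitely many balls, so (2.4) yields

$$\|\hat\xi-\xi_m\|\le2C\,\|\hat S_R-S_R(\xi_m)\|=O(r_m).$$

Both conclusions thus hold along the subsequence, which is a contradiction. □

**Proof of Theorem 3.4.** By Condition 3.1(i), $c_\theta(u,v)\le C$ for $(\theta,v)\in\mathcal K$. Under $P_{\Lambda,\theta,v}$, the density of $X_{1j}$ is therefore at most $C\phi$, while $X_{2j}$ is standard normal and independent of it. For $|t|\le2R$, the summands of $T_s(t)$ have uniformly bounded second moments.

These summands are independent given $(Z_1,Z_2,V_2)$. Hence (2.3) gives

$$E|T_s(t)-M^sH_\xi(t)W_s(t)|^2\le C/d\qquad(|t|\le2R).$$

Cauchy's formula on $|t|=2R$ yields (B.2) with $r=d^{-1/2}$. Lemma B.1 completes the proof. □

**Proof of Corollary 3.5.** The conditional mean $\mu(\theta,v)=H'_{\theta,v}(0)$ of the residuals is analytic, so $\hat\mu=\mu(\hat\theta,\hat v)$ has error $O_P(d^{-1/2})$. Let $\Delta$ have rows $\lambda_j^\top/\gamma_j$, and let $\hat Z$ be a least squares solution for the regression of $(X_{1j}/\gamma_j-\hat\mu)_j$ on $\Delta$. If $\Pi$ projects onto the column space of $\Delta$, then

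$$\Delta(\hat Z-Z_1)=\Pi(\epsilon_{1j}-\mu)_j+(\mu-\hat\mu)\,\Pi\mathbf 1.$$

The first term has expected squared norm at most $Cp$, and the second is $O_P(1)$. The result follows from $\|\Lambda z\|\le\|\Delta z\|$. □

**Proof of Theorem 3.6.** Call a random variable *small* if its $L^q(P_{\Lambda,\theta,v})$ norm is $O(n^{-1/2})$ for every $1<q<2$, uniformly in $\Lambda$, in $(\theta,v)\in\mathcal K$ and in all indices. By Hölder's inequality, smallness is preserved under multiplication by variables that are uniformly bounded in every $L^q$.

*Normal scores.* Let $\hat X_{ij}=\Phi^{-1}(R_{ij}/(n+1))$, where $R_{ij}$ is the rank of $X_{ij}$ in its column. The density of one column is at most $C$ times that of $n$ independent standard normal variables. It suffices to derive bounds for a single column under the latter law.

Under that law, $P(|\hat X_{ij}|>x)\le4\Phi(-x)$, so the scores have uniformly bounded exponential moments. Let $D_q$ denote the Wasserstein distance, $\mu$ the standard normal law, $\mu_n$ the empirical law of the column, and $\nu_n$ the uniform law on the $n$ scores. By exchangeability and monotone coupling,

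$$E|\hat X_{ij}-X_{ij}|^q=ED_q^q(\mu_n,\nu_n).$$

Theorem 5.3 of [1] gives

$$ED_q^q(\mu_n,\mu)\le C_qn^{-q/2}\int\{\Phi(1-\Phi)\}^{q/2}\phi^{1-q}\,dx,$$

and the integral is finite for $q<2$. Since $(\Phi^{-1})'(u)\le C/\min(u,1-u)$, the $k$th quantile interval contributes at most $Cn^{-1}\min(k,n+1-k)^{-q}$ to $D_q^q(\nu_n,\mu)$. The sum is $O(n^{-1})$ for $q>1$. Thus $\hat X_{ij}-X_{ij}$ is small.

*Relative scales.* For a tuple $b=(b_1,\ldots,b_l)$ of positive integers with sum at least three, let $\kappa_b(\theta)$ be the unconditional joint cumulant of $\epsilon_{i1},\ldots,\epsilon_{il}$ with these multiplicities.

For every $\theta$, some $\kappa_b(\theta)$ is nonzero. Otherwise the infinite residual sequence would be exchangeable and Gaussian, and its empirical distribution would converge almost surely to a normal law. That limit is the conditional law given $V_i$. Then $H_{\theta,v}$ would have no zeros for almost every $v$, contradicting (B.1).

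Each $\kappa_b$ is continuous in $\theta$. This follows from Scheffé's lemma for the densities $\prod_kc_\theta(u_k,v)$, together with the uniform integrability provided by the normal margins. By compactness, there is a finite set $\mathcal B$ of tuples such that $\max_{b\in\mathcal B}|\kappa_b(\theta)|$ is bounded away from zero on $\mathcal K$. Let $L$ be the largest length of these tuples.

For $j=1$ or $j>L$, let $k_b(j)$ be the corresponding unconditional joint cumulant of $(X_{ij},X_{i2},\ldots,X_{il})$. The Gaussian part does not contribute, so

$$k_b(j)=\kappa_b(\theta)\,\gamma_j^{b_1}\gamma_2^{b_2}\cdots\gamma_l^{b_l}=g_j^{b_1}k_b(1).$$

In particular, $\max_{b\in\mathcal B}|k_b(1)|\ge\eta$ for a constant $\eta>0$.

Let $\hat k_b(j)$ be the sample cumulant computed from the scores. Each sample moment of the exact data has a small error, because rows $2,\ldots,n$ are independent with the unconditional law and row 1 contributes $O(n^{-1})$. Passing to the scores adds a small error. Cumulants are polynomials in moments, and the sample moments are bounded in every $L^q$. Hence $\hat k_b(j)-k_b(j)$ is small.

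Choose $b\in\mathcal B$ to maximise $|\hat k_b(1)|$. Set $\hat g_j=|\hat k_b(j)/\hat k_b(1)|^{1/b_1}$, clipped to $[\gamma_0,1/\gamma_0]$. If the denominator vanishes, or if $2\le j\le L$, set $\hat g_j=1$. For $j=1$ or $j>L$,

$$|\hat g_j-g_j|\le C\sum_{b\in\mathcal B}\big\{|\hat k_b(j)-k_b(j)|+|\hat k_b(1)-k_b(1)|\big\}.$$

Indeed, if the sum is at most $\eta/4$, the selected denominator and its population value both have modulus at least $\eta/2$, and the clipped root is Lipschitz. Otherwise the bound follows from clipping. Thus $\hat g_j-g_j$ is small for these $j$.

*Conclusion.* Compute $T_s$ with $\hat X_{ij}$ and $\hat g_j$. For $|t|\le R$, the derivatives of a summand with respect to its two data values and its relative scale are bounded by $C\exp\{C(|x_1|+|x_2|)\}$. The substitution therefore changes $T_s$ on this disc by $O_P(n^{-1/2}+d^{-1})$, where the second term accounts for columns $2,\ldots,L$. Together with the proof of Theorem 3.4, this gives (B.2) with $r=n^{-1/2}+d^{-1/2}$. Apply Lemma B.1. □

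For the lower bounds we use Le Cam's two-point method [12, Chapter 2]. Suppose that the data laws at $v$ and $v+h$, possibly averaged over $\Lambda$, have total variation distance $D$. Then every estimator has error at least $h/2$ with probability at least $(1-D)/2$ under one of them.

We also use three facts about the squared Hellinger distance $\int(\sqrt f-\sqrt g)^2$. It is subadditive over products, it is at least the squared total variation distance, and it is at most $\int(f-g)^2/g$.

**Proof of Theorem 3.7.** By Condition 3.1(i), the nonnegative functions $f=c_\theta(u,\cdot)$ satisfy $f\le C$ and $|f''|\le C$ on an interval $[v-2\eta,v+2\eta]$, uniformly in $u$. On $[v-\eta,v+\eta]$, Taylor's formula and nonnegativity give $|f'|\le f/\ell+C\ell/2$ for $0<\ell\le\eta$. Taking $\ell=\eta\sqrt{f/C}$ where $f>0$ shows that $\sqrt f$ is Lipschitz there, uniformly in $u$.

Changing $v$ to $v+h$ affects only the $d$ independent residuals of the first observation. The total variation distance between the two data laws is therefore at most $Ch\sqrt d$. With $h=2k/\sqrt d$ and $k$ small, this is at most $1/2$. □

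**Proof of Theorem 3.8.** Draw independent Bernoulli$(1/2)$ variables $A_1,\ldots,A_d$. Give variable $j$ the loading $\gamma_0\rho A_j$ on a common Gaussian factor $G$, and the loading $(1-\gamma_0^2-\gamma_0^2\rho^2A_j)^{1/2}$ on a Gaussian factor of its own. This defines a prior on loading matrices with all $\gamma_j=\gamma_0$.

Let $B_j$ indicate that the $j$th residual comes from the Gaussian component of the linking copula. The $B_j$ are further independent Bernoulli$(1/2)$ variables. Given $V_1$, $G$ and all the indicators, the $X_{1j}$ are independent, with

$$X_{1j}\sim N\big(\gamma_0\rho\{A_jG+B_j\Phi^{-1}(V_1)\},\ 1-\gamma_0^2\rho^2(A_j+B_j)\big).$$

Put $V'=\Phi(G)$. Interchanging the two sets of indicators shows that $(X,V_1,V')$ and $(X,V',V_1)$ have the same law.

Let $J_1$ and $J_3$ be the outer thirds of $J$. On the event $\{V_1\in J_1,\ V'\in J_3\}$, at least one of $|\hat v-V_1|$ and $|\hat v-V'|$ is at least $|J|/6$. By the symmetry,

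$$|J|^2/9\le P\big(V_1\in J_1\cup J_3,\ |\hat v-V_1|\ge|J|/6\big).$$

The right side is at most $2|J|/3$ times the supremum in the theorem. □

**Proof of Theorem 3.9.** We construct a prior on $\Lambda$, independent of the latent variables, under which a change in $v$ is absorbed by a change in the proportions of different types of columns.

*Types of columns.* A type is a point $y=(a,\gamma)$ of the open unit ball of $\mathbb R^{n+1}\times\mathbb R$. A column of type $y$ has loadings $a$ on $n+1$ common Gaussian factors, loading $s_y=(1-\|y\|^2)^{1/2}$ on a Gaussian factor of its own, and coefficient $\gamma$ on the residual.

Let $\mathbf Z$ be the $n\times(n+1)$ matrix of common factors, and condition on $\omega=(\mathbf Z,V_2,\ldots,V_n)$. We may assume that $\mathbf Z$ has rank $n$, and constants may depend on $\omega$. Given also $V_1=v'$, the columns are independent. A column of type $y$ has density

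$$q_y^{v'}(x)=\int_{\mathbb R^n}k_y(x,e)\prod_{i=1}^nc_\theta(\Phi(e_i),V_i)\,de,\qquad k_y(x,e)=s_y^{-n}\phi_n\Big(\frac{x-\mathbf Za-\gamma e}{s_y}\Big)\phi_n(e),$$

where $\phi_n$ is the standard normal density on $\mathbb R^n$. The product of copula densities is bounded.

Since $\gamma_0^2<1/2$, we can choose $w$ and $\beta$ with

$$\frac1{2(1-\gamma_0^2)}<w<2\beta<1.$$

Let $\mathcal H$ be the Hilbert space with norm $\|q\|_{\mathcal H}^2=\int q(x)^2e^{w\|x\|^2}dx$.

The kernel $k_y$ is a nondegenerate Gaussian density whose $x$-marginal has covariance $(1-\|a\|^2)I_n$. Hence the quadratic part of $\log k_y(x,e)+\beta\|x\|^2$ is negative definite. Its real part remains uniformly negative definite when $y$ is moved slightly into the complex domain. Thus $q_y^{v}(x)$ extends holomorphically in $y$ near each type, with the locally uniform bound

$$|q_y^{v}(x)|\le Ce^{-\beta\|x\|^2}.\tag{B.3}$$

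In particular, $q_y^v\in\mathcal H$. The derivatives of $c_\theta(u,\cdot)$ near $v$ are bounded uniformly in $u$. The same estimate therefore shows that $v'\mapsto q_y^{v'}$ is differentiable in $\mathcal H$ at $v$.

Put $y_0=(0,\gamma_0)$. Fix a sequence $y_1,y_2,\ldots$, independent of $\omega$, that is dense among the types with $\gamma_0<\gamma<\gamma_0+\delta$. Write $q_k^{v'}=q_{y_k}^{v'}$ and $q_k=q_k^v$, and let $\dot q_k$ be the derivative at $v$. The density $q_0$ is a convolution with $N(0,(1-\gamma_0^2)I_n)$, so the choice of $w$ gives

$$\ell:=\inf_xq_0(x)e^{w\|x\|^2}>0.$$

*The densities $q_k$ span a dense subspace of $\mathcal H$.* Suppose that $\int\psi^2e^{-w\|x\|^2}dx<\infty$ and $\int\psi q_k=0$ for every $k$. By (B.3), the function $y\mapsto\int\psi q_y^v$ is real analytic on the unit ball. It vanishes on an open subset, and hence everywhere.

Take $\gamma=0$ and $\|a\|=1/2$. Since $\mathbf Z$ has rank $n$ and a nontrivial kernel, the vectors $\mathbf Za$ cover a neighbourhood of the origin. The corresponding densities are those of $N(\mathbf Za,\tfrac34I_n)$. The Laplace transform of $\psi(x)e^{-2\|x\|^2/3}$ therefore vanishes near the origin, so $\psi=0$.

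It follows that any such $\psi$ annihilating all the differences $q_k-q_0$ is constant, because $\psi-\int\psi q_0$ annihilates every $q_k$. Since $\int\dot q_0=0$, the derivative $\dot q_0$ lies in the closed span of these differences.

*The prior.* Fix $\eta>0$. Choose a deterministic $m$ so large that, with probability at least $1-\eta$ over $\omega$, there is $b=b(\omega)\in\mathbb R^m$ with

$$\Big\|\dot q_0-\sum_{k=1}^mb_k(q_k-q_0)\Big\|_{\mathcal H}^2<\eta\ell.\tag{B.4}$$

Then choose a deterministic $\alpha_*\in(0,1/(2m)]$ so small that, with probability at least $1-\eta$,

$$\Big\|\sum_{k=1}^m\alpha_k(\dot q_k-\dot q_0)\Big\|_{\mathcal H}^2<\eta\ell\qquad\text{for all }\alpha\in[0,\alpha_*]^m.\tag{B.5}$$

Draw $\alpha$ uniformly from this cube. Given $\alpha$, assign types to the columns independently, using $y_k$ with probability $\alpha_k$ and $y_0$ otherwise. This is a prior on $\mathcal L_d(\delta)$ that depends on neither $\omega$ nor $v'$.

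Given $\omega$, $\alpha$ and $V_1=v'$, the columns are independent with common density

$$Q(v',\alpha)=q_0^{v'}+\sum_{k=1}^m\alpha_k(q_k^{v'}-q_0^{v'}),$$

and $Q(v,\alpha)\ge q_0/2\ge\ell e^{-w\|x\|^2}/2$.

*Comparison.* Let $h=2K/\sqrt d$, and fix $\omega$ satisfying (B.4) and (B.5). Uniformly over the cube, we have in $\mathcal H$

$$Q(v+h,\alpha-hb)-Q(v,\alpha)=h\Big\{\dot q_0-\sum_kb_k(q_k-q_0)+\sum_k\alpha_k(\dot q_k-\dot q_0)\Big\}+o(h).$$

The expression in braces has squared norm at most $4\eta\ell$. For large $d$, therefore,

$$\int\frac{\{Q(v+h,\alpha-hb)-Q(v,\alpha)\}^2}{Q(v,\alpha)}\le9\eta h^2.$$

Whenever $\alpha$ and $\alpha-hb$ both lie in the cube, the $d$-fold products of these two densities have total variation distance at most $6K\sqrt\eta$.

Translation by $hb$ changes the uniform law on the cube by $o(1)$ in total variation. After averaging over $\alpha$, the conditional data laws at $v$ and $v+h$ are thus at distance at most $6K\sqrt\eta+o(1)$.

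The law of $\omega$ is the same at both points. By the reverse Fatou lemma, the distance between the data laws, averaged also over $\omega$, has limit superior at most $2\eta+6K\sqrt\eta$. Apply the two-point bound and let $\eta\to0$. □
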